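# SCAKKT-REGULARITY AND RESCALED CONE CONTINUITY FOR ANALYTIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The example by which Maurya and Mishra separate SCAKKT-regularity from cone continuity regularity (CCR) becomes linear when one constraint is divided by a positive function. We ask whether every SCAKKT-regular problem satisfies CCR after such a rescaling of its objectives and constraints. For real-analytic problems with inequality constraints, we determine all configurations of gradients at the reference point for which the answer is always yes. They form four explicit families, which cover every problem with at most three objectives and active constraints in total. For each other configuration we construct a polynomial problem that is SCAKKT-regular but satisfies CCR under no continuously differentiable rescaling. Four unconstrained objectives in three variables already give such a problem.

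**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Constraint Qualifications, Cone Continuity, Rescaling.

**MSC:** 90C29, 90C30, 90C46.

## 1. INTRODUCTION

Andreani *et al*. [1, 2] studied the approximate Karush-Kuhn-Tucker (AKKT) conditions and their complementary version (CAKKT), which hold at local minimizers without constraint qualifications. The weakest assumptions under which they imply the KKT conditions are the cone continuity property [3] and the strictly weaker CAKKT-regularity [4], respectively. For multiobjective problems, Feng and Li [5] introduced cone continuity regularity (CCR), which involves the objectives and leads to the strong KKT conditions of Maeda [6]. Maurya and Mishra [7] then proposed the strong complementary approximate KKT (SCAKKT) conditions and the associated SCAKKT-regularity.

To show that SCAKKT-regularity is weaker than CCR, they minimize $(2x_2,-x_2)$ subject to $x_2e^{x_1}\leqq0$ and $x_2=0$ [7, Proposition 13]. Dividing the inequality by $e^{x_1}$ gives a linear problem, which satisfies CCR. This suggests a question: *is SCAKKT-regularity anything more than CCR up to multiplication by positive functions?*

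We answer this question for analytic problems with inequality constraints, at arbitrary feasible points. CCR after rescaling always implies SCAKKT-regularity. The converse holds for all problems with a given configuration of gradients exactly when that configuration belongs to one of four families. We also show that, under strict complementarity and a general position assumption on the gradients, SCAKKT-regularity depends only on the common zero set of the active functions.

The closest earlier results are the separating examples in [4, 7]. Andreani *et al*. [8] study a different change of description, in which constraints are deleted or turned into equalities. We have not found the rescaling question in the literature. Two ideas below come from singularity theory: Whitney's four planes with a varying cross-ratio [9] are the model for our counterexamples, and Lemma 15 adapts his wing argument [10].

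Section 2 fixes notation and recalls the tools we use. Section 3 studies the effect of rescaling and the strictly complementary case. Section 4 proves the classification.

## 2. PRELIMINARIES

Consider the problem

$$\text{(MOP)}\qquad \min\,(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\leqq0,\quad j=1,\dots,m,$$

with continuously differentiable data on $\mathbb R^n$, and fix a feasible point $x^\circ$. The *active system* $F=(F_a)_{a\in A}$ consists of the functions $f_i-f_i(x^\circ)$ and the constraints active at $x^\circ$. Put $q=|A|$. Every nonempty finite family of $C^1$ functions vanishing at $x^\circ$ is the active system of some problem. "Analytic" means real-analytic near $x^\circ$, and $K$ denotes a constant that may change from line to line.

For $\nu\in\mathbb R^A_+$ let $V(x,\nu)=\sum_a\nu_a\nabla F_a(x)$, and set

$$\mathcal D(x)=\{V(x,\nu):\nu\geqq0\},\qquad \mathcal Q(x,r)=\Big\{V(x,\nu):\nu\geqq0,\ \sum_a\nu_aF_a(x)_+\leqq r\Big\}.$$

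Write $D=\mathcal D(x^\circ)=\mathcal Q(x^\circ,0)$. We sum over active constraints only. This is the reading required by the identification of $\mathcal Q(x^\circ,0)$ with the polar of the linearized cone in [7, Theorem 18].

**Definition 1.** *([5, 7]) The system $F$ satisfies CCR if $\limsup_{x\to x^\circ}\mathcal D(x)\subset D$. It is SCAKKT-regular, or briefly regular, if $\limsup_{(x,r)\to(x^\circ,0)}\mathcal Q(x,r)\subset D$.*

Both properties are invariant under $C^1$ changes of coordinates.

**Definition 2.** *A rescaling of $F$ is a system $(w_aF_a)_{a\in A}$, where the $w_a$ are positive $C^1$ functions near $x^\circ$. We call $F$ rescalable if some rescaling satisfies CCR.*

The *configuration* of $F$ is the family of vectors $l_a=\nabla F_a(x^\circ)$. We also regard each $l_a$ as a linear form. A *dependency* is a vector $\nu\in\mathbb R^A$ with $\sum_a\nu_al_a=0$. Let $A_0$ be the union of the supports of the nonnegative dependencies, and put

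$$A_1=A\setminus A_0,\qquad L=\operatorname{span}\{l_a:a\in A_0\},\qquad \rho=\dim L,\qquad q_0=|A_0|.$$

Fix a nonnegative dependency $\nu^\circ$ with support $A_0$. Then $L=\operatorname{cone}\{l_a:a\in A_0\}=D\cap(-D)$. The equality $A_1=\emptyset$ means that $x^\circ$ is a strong KKT point with strict complementarity.

A *positive circuit* is a minimal support $C$ of a nonzero nonnegative dependency. We use three elementary facts.

- The dependency supported on $C$ is unique up to a factor, so $H_C=\operatorname{span}\{l_a:a\in C\}$ has dimension $|C|-1$. We call $C$ *spanning* if $H_C=L$.
- Every nonnegative dependency is a sum of nonnegative dependencies supported on positive circuits.
- If a linear map $T$ satisfies $Tl_a=\kappa_al_a$ for $a\in C$, then $T$ is scalar on $H_C$. This follows from the uniqueness of the dependency.

We also use the following published results.

**(T1)** Curve selection [11]. If a point lies in the closure of a semianalytic set, some analytic arc starts at that point and lies in the set for small $s>0$.

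**(T2)** Gradient inequality [11]. If $\varphi$ is analytic and $\varphi(0)=0$, then $|\varphi|^\theta\leqq K\|\nabla\varphi\|$ near $0$ for some $\theta\in(0,1)$.

**(T3)** Semialgebraic choice [12]. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

**(T4)** Puiseux's theorem with a parameter [13]. Let $I$ be an open interval and let $\psi:I\times(0,1)\to\mathbb R^k$ be bounded and semialgebraic. There are an open subinterval $I'$, an integer $N\geqq1$ and $\varepsilon>0$ such that $\psi(y,s^N)$, restricted to $I'\times(0,\varepsilon)$, extends analytically to $I'\times(-\varepsilon,\varepsilon)$.

## 3. RESCALING AND SCAKKT-REGULARITY

The set $\mathcal Q$ penalizes only positive values of $F$. We first show that, for analytic data, penalizing both signs gives the same outer limit.

**Definition 3.** *A sequence $(x^k,\nu^k)$ with $\nu^k\geqq0$ is complementary if $x^k\to x^\circ$ and $\sum_a\nu_a^k|F_a(x^k)|\to0$. A limit of $V(x^k,\nu^k)$ along such a sequence is a complementary limit.*

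**Lemma 4.** *If $F$ is analytic, then $\limsup_{(x,r)\to(x^\circ,0)}\mathcal Q(x,r)$ is the set of complementary limits.*

*Proof.* Complementary limits clearly belong to the outer limit. Conversely, let $V(x^k,\nu^k)\to v$ with $x^k\to x^\circ$ and $\sum_a\nu_a^kF_a(x^k)_+\to0$. Put $t_k=1/(1+\|\nu^k\|)$. We may assume that $(t_k\nu^k,t_k)\to(\bar\eta,\bar t)$. Then $(x^\circ,\bar\eta,\bar t,0)$ lies in the closure of the semianalytic set of points $(x,\eta,t,r)$ satisfying

$$\eta\geqq0,\quad t>0,\quad r>0,\quad \|V(x,\eta)-tv\|^2\leqq t^2r^2,\quad \eta_aF_a(x)\leqq tr\quad(a\in A).$$

Take an arc from (T1) and put $\nu(s)=\eta(s)/t(s)$. Then $V(x(s),\nu(s))\to v$ and $\nu_a(s)F_a(x(s))\leqq r(s)\to0$.

Let $k_a\geqq1$ be the order of $F_a(x(s))$ at $s=0$, with $k_a=1$ if this function vanishes identically. The chain rule gives

$$\sum_a(k_a+o(1))\,\nu_a(s)F_a(x(s))=\langle V(x(s),\nu(s)),\,sx'(s)\rangle\to0.$$

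Each summand is bounded above by a quantity tending to zero. Hence each summand tends to zero, and $v$ is a complementary limit. □

**Proposition 5.** *Let $F$ be analytic.*

*(i) If $F$ is regular, so is every rescaling with analytic factors.*

*(ii) Suppose that $(w_aF_a)$ satisfies CCR. If $x^k\to x^\circ$, $\nu^k\geqq0$, $V(x^k,\nu^k)\to v$ and $\nu^k_aF_a(x^k)\to\sigma_a$ for all $a$, then*

$$v+\sum_a\sigma_a\nabla\log w_a(x^\circ)\in D.\tag{1}$$

*(iii) If $F$ is rescalable, then it is regular.*

*Proof.* Rescaling does not change $D$, and

$$\sum_a\frac{\nu_a}{w_a}\nabla(w_aF_a)=V(x,\nu)+\sum_a\nu_aF_a\nabla\log w_a.$$

This proves (ii). It also shows that $F$ and its rescalings have the same complementary limits. Lemma 4 now gives (i) and (iii). □

**Remark 6.** *Part (iii) fails for $C^\infty$ data. Let $\psi(z)=e^{-1/z^2}(2+\sin z^{-3})$ with $\psi(0)=0$, and consider $F(y,z)=(z,-z,-e^y\psi(z))$ at the origin. Dividing $F_3$ by $e^y$ gives CCR. However, $\psi$ has critical points $z_k\downarrow0$, and $(-1,0)\in\mathcal Q((0,z_k),0)\setminus D$.*

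**Remark 7.** *The problems in [7] may also contain equalities $h=0$, for which $\mathcal Q$ penalizes $|\tau h|$. Replacing $h=0$ by $\pm h\leqq0$ changes neither $\mathcal D(x)$ nor the complementary limits. By Lemma 4, it does not change regularity for analytic data. Our positive results therefore apply to the split system, with each equality counted twice.*

Call analytic coordinates $x=(z,u)$, centered at $x^\circ$, *adapted* if $L=\mathbb R^\rho\times\{0\}$ in these coordinates. Then $\nabla_uF_a(x^\circ)=0$ for $a\in A_0$, and $D=\mathbb R^\rho\times D'$, where the closed convex cone $D'$ contains no line. Call $\nu\geqq0$ *balanced at $x$* if it is supported in $A_0$ and the $z$-component $V_z(x,\nu)$ is zero.

Choose $B\subset A_0$ such that $(l_b)_{b\in B}$ is a basis of $L$. Adjusting the entries of $\nu^\circ$ in $B$ gives a balanced vector $\nu^\circ(x)$ that depends continuously on $x$. Near $x^\circ$, its entries on $A_0$ are bounded away from zero. Consequently, for $x$ near $x^\circ$ and any $\nu\geqq0$ supported in $A_0$, there is $\nu'\geqq0$ such that

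$$\nu+\nu'\text{ is balanced at }x,\qquad\|\nu'\|\leqq K\|V_z(x,\nu)\|.\tag{2}$$

To obtain $\nu'$, cancel $V_z(x,\nu)$ using signed coefficients on $B$, and add a multiple of $\nu^\circ(x)$.

**Lemma 8.** *For an analytic system, it suffices to test CCR and regularity on balanced multipliers. That is, CCR holds if and only if $D$ contains every limit of $V(x^k,\nu^k)$ with $x^k\to x^\circ$ and $\nu^k$ balanced at $x^k$. Regularity holds if and only if $D$ contains every such limit along a complementary sequence.*

*Proof.* Necessity is clear. For sufficiency, let $V(x^k,\nu^k)\to v$. In the case of regularity, Lemma 4 allows us to assume that the sequence is complementary.

Put $m_k=1+\sum_{a\in A_1}\nu_a^k$. Along a subsequence, the $A_1$-part of $V(x^k,\nu^k/m_k)$ tends to $v_1=\sum_{a\in A_1}\bar\nu_al_a$ with $\bar\nu\geqq0$, and the $A_0$-part tends to some $v_0$.

Balance the $A_0$-part by (2). The added multipliers are bounded. They therefore preserve complementarity and change the $u$-component by $o(1)$. The hypothesis gives $v_0\in D$.

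If $m_k\to\infty$ along a subsequence, then $v_0+v_1=0$ and $\sum_{a\in A_1}\bar\nu_a=1$. This produces a nonnegative dependency whose support meets $A_1$, a contradiction. Thus $m_k$ is bounded, and $v$ is a positive multiple of $v_0+v_1\in D$. □

**Theorem 9.** *Let $F$ be analytic with $A_1=\emptyset$, and let $M$ be the local manifold $\{x:F_b(x)=0,\ b\in B\}$.*

*(i) If $F$ is regular, then every $F_a$ vanishes on $M$ near $x^\circ$.*

*(ii) If every positive circuit is spanning, the converse of (i) holds.*

*(iii) If some positive circuit is not spanning, the converse fails for a quadratic system with the same configuration.*

*Proof.* Here $D'=\{0\}$. By Lemma 8 and normalization, regularity is equivalent, in any adapted coordinates, to

$$\|V_u(x,\nu)\|\leqq K\sum_a\nu_a|F_a(x)|\quad\text{for all }x\text{ near }x^\circ\text{ and all }\nu\text{ balanced at }x.\tag{3}$$

For (i) and (ii), use coordinates with $z_b=F_b$ for $b\in B$.

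(i) Let $e_a$ denote the unit vectors of $\mathbb R^A$. For $a\notin B$, put $n^a(x)=e_a-\sum_{b\in B}\partial_{z_b}F_a(x)e_b$. For a fixed small $\varepsilon>0$, both $\nu^\circ(x)$ and $\nu^\circ(x)+\varepsilon n^a(x)$ are balanced. Their $u$-components $V_u$ differ by $\varepsilon\nabla_uF_a(x)$, so (3) gives $\|\nabla_uF_a(x)\|\leqq K\|F(x)\|$. Since $F(0,0)=0$, Gronwall's inequality along rays yields $F(0,u)=0$.

(ii) If $F(0,u)=0$, then, as $x\to x^\circ$,

$$F_a(x)=l_a(z)+o(\|z\|),\qquad\|\nabla_uF_a(x)\|\leqq K\|z\|.\tag{4}$$

Suppose that (3) fails. There are $x^k\to x^\circ$ and balanced unit vectors $\nu^k$ with

$$k\sum_a\nu_a^k|F_a(x^k)|<\|V_u(x^k,\nu^k)\|\leqq K\|z^k\|.$$

Pass to limits $\nu^k\to\nu$ and $z^k/\|z^k\|\to\hat z$. Then $\nu$ is a nonzero nonnegative dependency, and $\nu_al_a(\hat z)=0$ for all $a$. Its support contains a positive circuit that is not spanning, a contradiction.

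(iii) Let $C$ be a nonspanning positive circuit, let $a\in C$, and choose $0\neq\hat z\in L\cap H_C^\perp$. On $L\times\mathbb R$, put

$$F_a=l_a(z)+u\langle\hat z,z\rangle,\qquad F_b=l_b(z)\quad(b\neq a).$$

All these functions vanish on $M=\{z=0\}$. At $(s\hat z,0)$, the positive dependency on $C$ is balanced and the right side of (3) is zero. The left side is nonzero for $s\neq0$. □

**Lemma 10.** *Let $F$ be analytic and regular with $A_1=\emptyset$. Suppose that $C$ is a positive circuit with $|C|=\rho$, that $a\in C$, and that $B=(C\setminus\{a\})\cup\{b\}$. Use the coordinates $z_c=F_c$, $c\in B$, and let $\varphi(z_b,u)$ be the restriction of $F_a$ to $\{z_c=0:c\in C\setminus\{a\}\}$. Then either $\varphi\equiv0$, or $\varphi$ is $z_b^k$ times a nonvanishing analytic function, with $k\geqq2$.*

*Proof.* At a point of this submanifold near $x^\circ$, take

$$\nu=e_a-\sum_{c\in C\setminus\{a\}}\partial_{z_c}F_a(x)e_c.$$

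This vector is nonnegative because $C$ is a positive circuit. We have $V_u(x,\nu)=\nabla_u\varphi$ and $\|V_z(x,\nu)\|=|\partial_{z_b}\varphi|$. Balance $\nu$ by (2), and apply (3) and (4). This gives

$$\|\nabla_u\varphi\|\leqq K\big(|\varphi|+|z_b\partial_{z_b}\varphi|\big).$$

If $\varphi\not\equiv0$, write $\varphi=z_b^k(\beta(u)+O(z_b))$ with $\beta\not\equiv0$. Divide the inequality by $|z_b|^k$ and let $z_b\to0$ to obtain $\|\nabla\beta\|\leqq K|\beta|$. Gronwall's inequality shows that $\beta(0)\neq0$. Finally, $k\geqq2$ because $\varphi$ and $\partial_{z_b}\varphi$ vanish at the origin. □

## 4. CLASSIFICATION OF GRADIENT CONFIGURATIONS

**Definition 11.** *A configuration is rigid if at least one of the following holds:*

*(R1) $\rho=0$;*

*(R2) $q_0=\rho+1$;*

*(R3) $\rho=1$, and either no $l_a$ is zero or $A_1=\emptyset$;*

*(R4) $A_1=\emptyset$, $\rho=2$, $q=4$, no $l_a$ is zero, and two of the $l_a$ point in opposite directions.*

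Theorems 13 and 16 show that these are exactly the configurations for which every regular analytic system is rescalable.

**Lemma 12.** *Let $F$ be analytic and regular. In adapted coordinates, suppose that finitely many analytic functions $\varphi_j(u)$, with $\varphi_j(0)=0$, have the following properties.*

*(a) For balanced $\nu$, the vector $V_u(x,\nu)$ is a nonnegative combination of the $\nabla\varphi_j(u)$.*

*(b) For each $j$ and each small $u$, there are a point $x=(z(u),u)$, tending to $x^\circ$ as $u\to0$, and a balanced $\nu$ with $V_u(x,\nu)=\nabla\varphi_j(u)$ and $\sum_a\nu_a|F_a(x)|=|\varphi_j(u)|$.*

*Then $F$ satisfies CCR.*

*Proof.* By (T2), $|\varphi_j|/\|\nabla\varphi_j\|\to0$ as $u\to0$ through points where the gradient is nonzero. By (b) and regularity, every limit of $\nabla\varphi_j/\|\nabla\varphi_j\|$ lies in $D'$.

Consider a convergent sequence of nonnegative combinations of these unit vectors, taken at points $u^k\to0$. Its coefficients are bounded. Otherwise, normalization would give a nontrivial nonnegative combination of unit vectors in $D'$ equal to zero, although $D'$ contains no line. Hence the limit lies in $D'$. Property (a) and Lemma 8 give CCR. □

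**Theorem 13.** *(Sufficient conditions) If an analytic system is regular and its configuration is rigid, then it is rescalable with analytic factors.*

*Proof.* By Proposition 5(i), every analytic rescaling used below is regular. Functions indexed by $A_1$ are left unchanged.

*Case (R1).* There are no $z$-coordinates. Apply Lemma 12 with $\varphi_a=F_a$, $a\in A_0$.

*Case (R2).* Write $A_0=\{0,1,\dots,\rho\}$. The dependency on $A_0$ is unique up to a factor and has positive entries, so we may take $z_b=F_b$ for $1\leqq b\leqq\rho$. With $\varphi(u)=F_0(0,u)$, Hadamard's lemma gives

$$F_0=\varphi(u)-\sum_{b=1}^{\rho}w_b(x)z_b,$$

where the $w_b$ are analytic and positive. Rescale $F_b$ by $w_b$ and use $Z_b=w_bz_b$ as new coordinates. The functions in $A_0$ become $Z_1,\dots,Z_\rho$ and $\varphi(u)-\sum_bZ_b$. A multiplier is balanced exactly when its entries on $A_0$ are equal. Lemma 12 applies to $\varphi$, with $Z=0$ in (b).

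*Case (R3), no zero gradient.* By the implicit function theorem and division, an analytic rescaling puts each function in $A_0$ into the form $\epsilon_az+\psi_a(u)$, where $\epsilon_a=\pm1$. Every balanced multiplier is a nonnegative combination of vectors $e_a+e_b$ with $\epsilon_a=1$ and $\epsilon_b=-1$. Apply Lemma 12 to the functions $\psi_a+\psi_b$, taking $z=-\psi_a(u)$ in (b).

*Case (R3), $A_1=\emptyset$.* Take as $z$ one of the functions with nonzero gradient. By Theorem 9(i), each function with nonzero gradient is $z$ times a nonvanishing analytic function. If $l_a=0$, apply Lemma 10 to $C=\{a\}$. Thus each $F_a$ can be rescaled to $0$ or $\pm z^k$. All gradients then lie in $L$, so CCR holds.

*Case (R4).* Label the functions so that $l_3$ is opposite to $l_1$. Since the four vectors positively span $L$, the vectors $l_2,l_4$ lie strictly on opposite sides of $\mathbb Rl_1$. Take $z_1=F_1$ and $z_2=F_2$. Lemma 10 and Hadamard's lemma give

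$$F_3=-\gamma_3(z_1+\epsilon_3\alpha z_2^k),$$

with $\gamma_3,\alpha$ positive and analytic, $\epsilon_3\in\{0,\pm1\}$, and $k\geqq2$.

If $l_4$ is opposite to $l_2$, we similarly have $F_4=-\gamma_4(z_2+\epsilon_4\beta z_1^j)$ with $j\geqq2$. Choose positive analytic functions $w_1,w_2$ satisfying

$$w_1\alpha=w_2^k,\qquad w_2\beta=w_1^j.$$

This is possible because the linear system for their logarithms has determinant $\pm(kj-1)\neq0$. With $Z_i=w_iz_i$, the system rescales to

$$Z_1,\quad Z_2,\quad-Z_1-\epsilon_3Z_2^k,\quad-Z_2-\epsilon_4Z_1^j.$$

Otherwise, Theorem 9(i) gives $F_4=\beta_1z_1+\beta_2z_2$, with $\beta_1,\beta_2$ analytic and nonvanishing. Define $w>0$ by $w^{k-1}=\alpha|\beta_1|/|\beta_2|^k$, and put $Z_i=w|\beta_i|z_i$. The system rescales to

$$Z_1,\quad Z_2,\quad-Z_1-\epsilon_3Z_2^k,\quad\pm Z_1\pm Z_2.$$

In both situations all gradients lie in the span of $\nabla Z_1(x)$ and $\nabla Z_2(x)$. This plane converges to $L=D$, so CCR holds. □

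For the converse, fix a configuration and let $E$ be its span. We consider polynomial systems on $\mathbb R\times E$ of the form

$$F_a(y,\xi)=l_a(\xi)+P_a(y,\xi),\qquad P_a=0\quad(a\in A_1),\tag{5}$$

at a point $x^\circ=(y^\circ,0)$ where their gradients are $(0,l_a)$. Suppose that such a system is rescalable, and put $\kappa_a=\partial_y\log w_a(x^\circ)$. Since $D\subset\{0\}\times E$, relation (1) implies

$$v_y+\sum_a\kappa_a\sigma_a=0.\tag{6}$$

Thus rescalability makes $v_y$ a fixed linear function of $\sigma$. Regularity imposes a condition only when $\sigma=0$. The next two lemmas exploit this difference.

**Lemma 14.** *In (5), let each nonzero $P_a$ be homogeneous in $\xi$ of degree at least two, and suppose that $F$ is rescalable at $(y^\circ,0)$.*

*(i) There is a linear map $T:L\to L$ with $Tl_a=\kappa_al_a$ for all $a\in A_0$.*

*(ii) Let $C$ be a positive circuit and $a\in C$, with $P_b=0$ for $b\in C\setminus\{a\}$. If $\xi\perp H_C$ and $\nabla_\xi P_a(y^\circ,\xi)\in L$, then at $(y^\circ,\xi)$,*

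$$\partial_yP_a+\kappa_aP_a=\langle T\nabla_\xi P_a,\xi\rangle.\tag{7}$$

*Proof.* (i) Let $\nu$ be a nonnegative dependency and $\xi\in E$. Use the points $(y^\circ,s\xi)$ and multipliers $\nu/s$, with $s\downarrow0$. Then $V$ converges, $v_y=0$ and $\sigma_b=\nu_bl_b(\xi)$. By (6), $\sum_b\kappa_b\nu_bl_b=0$. Adding multiples of $\nu^\circ$ extends this identity to all dependencies supported in $A_0$. Hence $T$ is well defined.

(ii) We may assume that $P_a\neq0$. Let $k$ be its degree in $\xi$, and let $c$ be the dependency on $C$ with $c_a=1$. Choose $\nu'\geqq0$, supported in $A_0$, such that $\sum_b\nu_b'l_b=-\nabla_\xi P_a(y^\circ,\xi)$.

At $(y^\circ,s\xi)$, use the multipliers $c/s^k+\nu'/s$. The terms of order $1/s$ in $V$ cancel, so $V$ converges. Its limit has $v_y=\partial_yP_a(y^\circ,\xi)$, and

$$\sigma_a=P_a(y^\circ,\xi),\qquad\sigma_b=\nu'_bl_b(\xi)\quad(b\neq a).$$

Since $l_a(\xi)=0$, substitution in (6) gives (7). □

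**Lemma 15.** *Let $F$ be a polynomial system on $\mathbb R\times E$ with $F(y,0)=0$ for all $y$. For all but finitely many $y^\circ$, every complementary limit $v$ at $(y^\circ,0)$ has $v_y=0$.*

*Proof.* The exceptional set is semialgebraic. Suppose that it contains an open interval $I$. By (T3), there are semialgebraic maps $v(y)$, $x(y,s)$ and $\nu(y,s)\geqq0$, for $y\in I$ and $0<s<1$, such that $v_y(y)\neq0$ and

$$\|x-(y,0)\|+\|V(x,\nu)-v(y)\|+\sum_a\nu_a|F_a(x)|\leqq s.$$

By (T4), after shrinking $I$ and replacing $s$ by a power of $s$, we may assume that $x(y,s)$ is analytic across $s=0$. Also $x(y,0)=(y,0)$.

Each $F_a\circ x$ either vanishes identically or has the form $s^{k_a}(\beta_a(y)+O(s))$ with $\beta_a\not\equiv0$. Fix $y$ outside the zeros of these $\beta_a$. Then $\partial_y(F_a\circ x)=O(|F_a\circ x|)$ as $s\downarrow0$, and therefore

$$\langle V(x,\nu),\partial_yx\rangle=\sum_a\nu_a\,\partial_y(F_a\circ x)\to0.$$

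The left side tends to $v_y(y)\neq0$, a contradiction. □

**Theorem 16.** *(Necessary conditions) For every configuration that is not rigid, there is a polynomial system of degree at most six, in $1+\dim E$ variables, which has that configuration and is regular but not rescalable.*

*Proof.* Since (R1) and (R2) fail, $\rho\geqq1$ and $q_0\geqq\rho+2$. We use systems (5), and all unspecified $P_b$ are zero. In Cases 1–3, choose $y^\circ$ outside the exceptional set of Lemma 15.

*Case 1: $A_1\neq\emptyset$ and some positive circuit $C$ is not spanning.* Choose $a\in C$, an index $b\in A_0$ with $l_b\notin H_C$, and $c\in A_1$. Put $\zeta=l_b(\xi)$ and $t=l_c(\xi)$, and define

$$P_a=6t^5-15t^4\zeta+10t^3\zeta^2+y\zeta^5.$$

Then $\partial_tP_a=30t^2(t-\zeta)^2\geqq0$. Every nonnegative combination of the gradients indexed by $A_0$ therefore lies in the closed cone $\mathbb R\times(L+\mathbb R_+l_c)$. Lemmas 15 and 8 show that $F$ is regular.

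Suppose that $F$ is rescalable. Since $l_c\notin L$, the forms $\zeta,t$ are independent on $H_C^\perp$. Choose points of $H_C^\perp$ with $(\zeta,t)=(1,0)$ and $(1,1)$. At both points $\partial_tP_a=0$, so (7) applies. Euler's identity turns (7) into

$$1=(5\kappa_b-\kappa_a)P_a.$$

The two values of $P_a$ are $y^\circ$ and $y^\circ+1$. The two equations are inconsistent.

Outside Case 1 we have $\rho\geqq2$. Indeed, if $\rho=1$, failure of (R3) gives $A_1\neq\emptyset$ and a zero gradient, which is a nonspanning positive circuit. In Cases 2 and 3, all gradients indexed by $A_0$ will lie in $\mathbb R\times L$, so regularity again follows from Lemmas 15 and 8.

*Case 2: some positive circuit $C$ has at most $\rho-1$ elements.* Choose $a\in C$ and $b_1,b_2\in A_0$ such that $l_{b_1},l_{b_2}$ are independent modulo $H_C$. Put $\zeta_i=l_{b_i}(\xi)$ and

$$P_a=\zeta_1^2+y\zeta_1\zeta_2+\zeta_2^2.$$

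If $F$ is rescalable, (7) holds for all values of $\zeta_1,\zeta_2$. Comparing coefficients gives

$$\kappa_a=2\kappa_{b_1}=2\kappa_{b_2},\qquad1+y^\circ\kappa_a=y^\circ(\kappa_{b_1}+\kappa_{b_2}),$$

a contradiction.

Outside Cases 1 and 2, no gradient is zero. Moreover, if a nonspanning positive circuit exists, then $A_1=\emptyset$ and every such circuit has exactly $\rho$ elements.

*Case 3: Cases 1 and 2 do not occur, and there are two distinct nonspanning positive circuits $C_1,C_2$.* If possible, choose them with the same span. Take $a_1\in C_1\setminus C_2$ and $a_2\in C_2\setminus C_1$. Choose $b_i\in A_0$ with $l_{b_i}\notin H_{C_i}$, taking $b_1=b_2$ if the spans agree. Define

$$P_{a_1}=l_{b_1}(\xi)^2,\qquad P_{a_2}=y\,l_{b_2}(\xi)^2.$$

If $F$ is rescalable, (7) gives

$$\kappa_{a_1}=2\kappa_{b_1},\qquad1+y^\circ\kappa_{a_2}=2y^\circ\kappa_{b_2}.$$

To reach a contradiction, it suffices to show that $\kappa_{a_1}=\kappa_{a_2}$ and $\kappa_{b_1}=\kappa_{b_2}$.

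The map $T$ is scalar on each hyperplane $H_{C_i}$ of $L$. If these hyperplanes agree, the two equalities follow. If they differ and $\rho\geqq3$, they intersect nontrivially, so $T$ is scalar on $L$.

If they differ and $\rho=2$, each of the two lines carries exactly two gradients. A third gradient on one of them would give two positive circuits with the same span. Since (R4) fails, $q\geqq5$, and some gradient lies on a third line. Thus $T$ has three distinct eigenlines and is again scalar.

*Case 4: none of the preceding cases occurs.* There is at most one nonspanning positive circuit. Denote it by $C$, with $C=\emptyset$ if there is none. Since the positive circuits cover $A_0$, there is also a spanning positive circuit $C'$.

For $a\in A_0$, let $\mathcal T_a$ be the vector space of linear maps of $L$ that have every $l_b$, $b\in A_0\setminus\{a\}$, as an eigenvector. We first find $a\notin C$ with $\dim\mathcal T_a<\rho$.

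- If some $a\in A_0$ lies outside $C\cup C'$, then $\dim\mathcal T_a=1$. Such an $a$ exists when $C=\emptyset$, because $q_0\geqq\rho+2$.
- Suppose that $A_0=C\cup C'$ and $\rho\geqq3$. Take $a\in C'\setminus C$. Every map in $\mathcal T_a$ is scalar on the hyperplane $H_C$. The vectors indexed by $C'\setminus\{a\}$ span $L$, so one of them lies outside $H_C$. Hence $\dim\mathcal T_a\leqq2$.
- Suppose that $A_0=C\cup C'$ and $\rho=2$. Failure of (R4) forces $q=5$ and $C\cap C'=\emptyset$. No vector indexed by $C'$ lies on $H_C$, since it would form a second nonspanning positive circuit. For any $a\in C'$, the remaining gradients occupy three lines, so $\dim\mathcal T_a=1$.

Choose $d\in L\setminus\{Tl_a:T\in\mathcal T_a\}$, and put

$$P_a=y\langle d,\xi\rangle,\qquad y^\circ=0.$$

Suppose that $F$ is rescalable. For a nonnegative dependency $\nu$, apply (6) to the points $(0,s\xi)$ and multipliers $\nu/s$. This gives

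$$\nu_ad+\sum_b\kappa_b\nu_bl_b=0.\tag{8}$$

As before, the identity extends to all dependencies supported in $A_0$. There is therefore a linear map $T$ of $L$ with $Tl_b=\kappa_bl_b$ for $b\in A_0\setminus\{a\}$ and $Tl_a=\kappa_al_a+d$. Then $T-\kappa_a\mathrm{Id}$ belongs to $\mathcal T_a$ and sends $l_a$ to $d$, contrary to the choice of $d$.

It remains to prove regularity. Let $z$ be the orthogonal projection of $\xi$ onto $L$. Along a balanced complementary sequence,

$$\sum_{b\in A_0}\nu_b^kl_b+\nu_a^ky^kd=0,\qquad V(x^k,\nu^k)=\big(\nu_a^k\langle d,z^k\rangle,\,0\big).\tag{9}$$

By Lemma 8, it suffices to show that $\nu_a^k\|z^k\|\to0$. Arguing along subsequences, we may assume that $z^k\neq0$ and $z^k/\|z^k\|\to\hat z$. Put $S=\{b\in A_0:l_b(\hat z)=0\}$. Complementarity gives $\nu_b^k\|z^k\|\to0$ for $b\in A_0\setminus S$, so we may assume that $a\in S$.

The vectors indexed by $S$ do not span $L$, and $a$ belongs to no nonspanning positive circuit. Hence $-l_a\notin\operatorname{cone}\{l_b:b\in S\}$. Farkas' lemma gives $\eta\in L$ with $l_b(\eta)\geqq0$ for $b\in S$ and $l_a(\eta)>0$. Pair the first equation in (9) with $\eta$. For large $k$, this yields

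$$\nu_a^k\leqq K\sum_{b\in A_0\setminus S}\nu_b^k.$$

Thus $\nu_a^k\|z^k\|\to0$, as required. □

**Corollary 17.** *Suppose that (MOP) is analytic and has at most three objectives and active constraints in total at $x^\circ$. Then it is SCAKKT-regular at $x^\circ$ if and only if its active system is rescalable.*

*Proof.* If (R1) and (R2) fail, then $\rho\geqq1$ and $\rho+2\leqq q_0\leqq q\leqq3$. Hence $\rho=1$ and $A_1=\emptyset$, so (R3) holds. Apply Theorem 13 and Proposition 5(iii). □

**Remark 18.** *After its equality is split, the example of [7, Proposition 13] has $\rho=1$ and no zero gradient. By Theorem 13, no analytic example with that configuration could have separated regularity from rescaled CCR.*

The following example shows that the number three in Corollary 17 is sharp.

**Example 19.** *Consider the unconstrained problem*

$$\min\,\big(z_1,\ z_2,\ -z_1-z_2,\ z_1+(2+y)z_2\big),\qquad(y,z_1,z_2)\in\mathbb R^3.$$

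*The origin is efficient, because nonpositivity of the first three objectives forces $z=0$. The four gradients are pairwise independent, and $(2,1,3,1)$ is a dependency. Thus $A_1=\emptyset$, $\rho=2$, and every positive circuit is spanning. All objectives vanish on the $y$-axis, so Theorem 9(ii) gives SCAKKT-regularity.*

*Suppose that the system is rescalable. Identity (8) holds with $a=4$ and $d=(0,1)$. The dependency $(1,1,1,0)$ gives $\kappa_1=\kappa_2=\kappa_3$. The dependency $(2,1,3,1)$ then gives $(0,1)=(\kappa_1-\kappa_4)(1,2)$, which is impossible. Geometrically, the four zero lines in the $z$-plane have a cross-ratio that varies with $y$, as in [9].*

## 5. CONCLUSIONS

For analytic multiobjective problems with inequality constraints, we have determined exactly which gradient configurations force SCAKKT-regularity to coincide with CCR up to rescaling. They are the configurations (R1)–(R4). For every other configuration, a polynomial problem shows that complementarity achieves something that no $C^1$ rescaling can reproduce. This first happens with four active functions.

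The classification concerns all problems with a given configuration. It does not decide whether an individual problem with a nonrigid configuration is rescalable. With equality constraints the sufficient conditions apply to the split system, but we have not determined the exact list of configurations in that setting.
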